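# Balanced KL without importance weights: where generative Bayesian optimization spends its evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Bayesian optimization (GenBO) fits a sampler directly to observed utilities. Its balanced forward KL loss penalizes the probability of each evaluated point, and its importance weights are usually dropped so that the sampler concentrates on the optimum. We ask what the algorithm samples when these two choices are combined. For a fixed utility and any convex model class, it converges almost surely to the Euclidean projection of the acquisition function onto the class. With expected improvement over a running quantile, it maximizes conditional value at risk minus a quadratic penalty. If the threshold grows without bound, the evaluation frequencies become uniform for any model that fits the loss at least as well as the uniform distribution. We then find the exact rescaling of the penalty that restores concentration. For unconstrained models, and for mean-field models on objectives without spurious local optima, cumulative regret is sublinear if and only if the limiting ratio of the penalty weight to the average utility is at most one. Below one, slow annealing gives regret $T^{o(1)}$.

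## 1 Introduction

Generative models can propose large batches of candidates in design spaces where maximizing an acquisition function is impractical (Brookes et al., 2019; Steinberg et al., 2025). Oliveira et al. (2026) showed that such a model can be trained without a surrogate, using only the utilities of past observations. One of their objectives is the *balanced* forward KL loss. It adds to a utility-weighted log-likelihood a penalty on the probability of each evaluated point, so that observations of zero utility also affect the fit.

With importance weights, this penalty has constant expectation and leaves the target unchanged. The target does not concentrate on the optimum, however. Oliveira et al. therefore suggest dropping the weights, by analogy with reward-weighted regression, and they ran most of their experiments that way. The penalty then stops being constant in expectation: it measures the overlap between the new proposal and the algorithm's own history.

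In this paper we determine what that feedback does, for finite batches, noisy observations and training on all past data. The analogy with reward-weighted regression fails for the balanced loss. The limit solves a least-squares problem, it depends on the units of the utility, and a threshold tending to infinity produces uniform search. A single ratio governs the annealed algorithm, and controlling it yields sublinear cumulative regret for a GenBO variant with a non-convex model. Oliveira et al. left cumulative regret open.

## 2 Background

Let $\mathcal X$ be a finite domain with $K\ge2$ points. Evaluating $x$ returns $y=f(x)+\sigma\xi$, with $\sigma>0$ and independent standard Gaussian noise $\xi$. We write $\mu$ for the uniform distribution, $\delta_x$ for a point mass, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^{\mathcal X}$.

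**Generative BO.** The algorithm starts by evaluating $n_0\ge2$ fixed points. At round $t\ge0$ it holds $n_t=n_0+tB$ observations $(x_i,y_i)$. It fits a proposal $q_t$ from a class $\mathcal Q$ and evaluates $B$ independent draws from $q_t$. Let $N_t(x)$ count the evaluations at $x$, and let $\pi_t=N_t/n_t$. The cumulative regret is $\sum_{i\le n_t}(\max f-f(x_i))$.

**Utilities.** Each round scores all observations with a function $u_t\ge0$. The main examples are probability of improvement (PI), $u_t(y)=\mathbb I[y\ge\tau_t]$, and expected improvement (EI), $u_t(y)=(y-\tau_t)_+$. The threshold $\tau_t$ may depend on the data.

**Balanced forward KL.** Let $p_0>0$ be a prior weight, not necessarily normalized. Oliveira et al. assign to observation $i$ the loss
$$-p_0(x_i)u_t(y_i)\log q(x_i)+q(x_i),$$
divided by the probability with which $x_i$ was proposed. Dropping the importance weights means omitting this division.

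## 3 The unweighted balanced loss

We give the penalty a weight $\beta_t>0$, which may depend on the data. The original loss has $\beta_t=1$. We also allow a regularizer consisting of $\lambda_t\ge0$ uniformly spread pseudo-observations. Grouping the terms by location gives
$$L_t(q)=-\sum_x S_t(x)\log q(x)+\beta_t\langle N_t,q\rangle,\qquad S_t(x)=\frac{\lambda_t}{K}+p_0(x)\sum_{i\le n_t:\,x_i=x}u_t(y_i).$$

**The balance ratio.** Set
$$U_t=\sum_xS_t(x),\qquad s_t=\frac{S_t}{U_t},\qquad \kappa_t=\frac{\beta_tn_t}{U_t}.$$
Thus $\kappa_t$ is the penalty weight divided by the average weighted utility, and
$$L_t(q)/U_t=-\sum_xs_t(x)\log q(x)+\kappa_t\langle\pi_t,q\rangle.\tag{1}$$
Normalizing the weighted utilities to have mean one corresponds to $\kappa_t=1$.

**Why a projection appears.** The following calculation is only motivation. For a fixed utility, let $a(x)=p_0(x)\mathbb E[u(y)\mid x]$. Then $S_t(x)\approx a(x)N_t(x)$, so the gradient of $L_t/n_t$ is approximately $\pi_t(\beta-a/q)$. At an equilibrium $q=\pi_t$, and this becomes $\beta q-a$, the gradient of $\frac\beta2\|q-a/\beta\|^2$.

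## 4 Theoretical analysis

We treat fixed utilities and fixed quantiles first, then general models, and finally annealed thresholds. Proofs are in the appendix.

**Regularity assumptions.** Each result specifies which of the following it uses.

**Assumption 1 (Exact fit).** The class $\mathcal Q$ is compact and contains a distribution $r^\circ$ of full support. The proposal $q_t$ minimizes $L_t$ over $\mathcal Q$. The sequence $\lambda_t$ is deterministic, bounded away from zero, and $o(t)$.

**Assumption 2 (Mutation).** There are finitely many symmetric, positive-semidefinite stochastic matrices $P_j$ on $\mathcal X$, whose average $P$ is irreducible, such that $(1-\theta)q+\theta P_jq\in\mathcal Q$ for all $q\in\mathcal Q$, $\theta\in[0,1]$ and $j$.

We call $x$ and $x'$ *neighbors* if $P(x,x')>0$. We also define
$$G=\max_x\big\langle\delta_x-\mu,(I-P)^{-1}(\delta_x-\mu)\big\rangle,$$
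where the inverse acts on vectors summing to zero. There are two main examples.

- A convex class containing $\mu$, such as the full simplex, satisfies Assumption 2 with $Pq=\mu$. All points are neighbors, and $G=1-1/K$.
- The *mean-field* class consists of all product distributions on sequences of length $M$ over $V\ge2$ letters. It is non-convex for $M\ge2$. It satisfies Assumption 2 with $P_j$ resampling letter $j$ uniformly, and $G\le4$ (Appendix B.4).

### 4.1 Fixed utilities and fixed quantiles

Let $\mathrm{CVaR}_\varepsilon(q)$ be the mean of $y$, for $x\sim q$, conditional on $y$ lying in the upper $\varepsilon$-tail of its distribution.

**Theorem 1.** Let Assumption 1 hold, let $\mathcal Q$ be convex, and let $\beta_t=\beta$. In each case below, $q_t$ and $\pi_t$ converge almost surely to $q^*$.

(a) The utility $u$ is fixed, $a(x)=p_0(x)\mathbb E[u(y)\mid x]\in(0,\infty)$ for all $x$, and
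$$q^*=\operatorname*{argmin}_{q\in\mathcal Q}\|q-a/\beta\|.$$

(b) The utility is EI, $p_0\equiv1$, $\tau_t$ is the $\lceil\varepsilon n_t\rceil$-th largest observation for some $\varepsilon\in(0,1)$, and
$$q^*=\operatorname*{argmax}_{q\in\mathcal Q}\Big\{\varepsilon\,\mathrm{CVaR}_\varepsilon(q)-\frac\beta2\|q\|^2\Big\}.$$

On the full simplex, the limit in (a) is $q^*(x)=(a(x)-\nu)_+/\beta$, where $\nu$ makes the sum one. This is the *sparsemax* of $a/\beta$ (Martins and Astudillo, 2016). Whether it is a point mass depends on an additive gap, which also determines the rate.

**Theorem 2.** In Theorem 1(a), let $\mathcal Q$ be the full simplex, $\lambda_t=t^{o(1)}$, and let the utilities have finite variance. Suppose the points can be labeled so that $a(1)>a(2)>a(x)$ for all other $x$. Put $\Delta=a(1)-a(2)$ and $R_t=n_t-N_t(1)$. Almost surely,
$$\begin{aligned}
R_t/n_t&\to1-q^*(1)>0&&\text{if }\Delta<\beta,\\
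R_t&\sim\frac{a(2)}{2\beta}\,\frac{n_t}{\log n_t}&&\text{if }\Delta=\beta,\\
R_t&=n_t^{\,a(2)/(a(1)-\beta)+o(1)}&&\text{if }\Delta>\beta.
\end{aligned}$$

If point 1 is the unique maximizer of $f$, then $R_t$ is the cumulative regret up to constant factors. PI with $p_0\le1$ and $\beta=1$ always falls in the first case.

Convexity cannot be removed from Theorem 1.

**Proposition 1.** Let $K=3$, $p_0\equiv1/3$, $u\equiv1$ and $\beta_t=1$. Let $\mathcal Q$ consist of the three cyclic shifts of $(4,2,1)/7$. Under Assumption 1, almost surely $\pi_t$ does not converge.

### 4.2 General models

The next bound needs neither convexity nor exact training. It holds for every objective and every sequence of non-negative utilities, and it allows $\lambda_t=0$.

**Theorem 3.** Let $e_t\ge0$, and suppose one of the following holds for all $t$.

(a) $L_t(q_t)\le L_t(\mu)+e_t$. In this case put $D_t=U_t\log K+e_t$ and $G=1$.

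(b) Assumption 2 holds, $q_t\in\mathcal Q$, and $L_t(q_t)\le\inf_{\mathcal Q}L_t+e_t$. In this case put $D_t=(\sqrt{U_t}+\sqrt{e_t})^2$.

Then for every $T$,
$$\mathbb E\max_x\Big(\pi_T(x)-\frac1K\Big)^2\le\frac{G}{n_T^2}\Big(n_0^2+TB^2+2B\sum_{t<T}\mathbb E\frac{D_t}{\beta_t}\Big),$$
and almost surely,
$$\limsup_t\max_x\Big(\pi_t(x)-\frac1K\Big)^2\le G\limsup_t\frac{D_t}{\beta_tn_t}.$$

**Corollary 1.** Use PI or EI with $\beta_t=1$, $\lambda_t=o(t)$ and $\tau_t\to\infty$. If $L_t(q_t)\le L_t(\mu)+o(t)$, then $\pi_t\to\mu$ almost surely.

*Remark.* The threshold diverges when it is the largest observation, or an empirical quantile whose level tends to one. The corollary also covers transformers with the $O(\log^2n_t)$ parameter penalty of Oliveira et al. A zero output layer represents $\mu$, so training need only reach a regularized loss no worse than that of one such parameter vector.

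### 4.3 Annealed thresholds

Corollary 1 shows that the penalty must shrink as the threshold rises. The next theorem says exactly how much.

**Theorem 4.** Let Assumptions 1 and 2 hold. Suppose that $f$ has a unique maximizer $x^*$, that every other point has a neighbor with a larger value of $f$, and that $\delta_{x^*}\in\mathcal Q$. Use PI or EI, with $\lambda_t\ge c\log^2n_t$ for some $c>0$. Assume that almost surely
$$\tau_t\to\infty,\qquad\lambda_t/U_t\to0,\qquad\kappa_t\to\kappa$$
for a constant $\kappa\in[0,\infty]$. Then $\pi_t$ converges almost surely to a distribution depending only on $\mathcal Q$, $x^*$ and $\kappa$. Let $\varphi$ be its mass at $x^*$.

(a) $\varphi=1$ if and only if $\kappa\le1$. Hence cumulative regret is sublinear for $\kappa\le1$ and linear for $\kappa>1$. For $\kappa=\infty$ the limit is $\mu$.

(b) Fix $1<\kappa<\infty$. On the full simplex,
$$\varphi=\frac{1+\sqrt{1+4K(K-1)/\kappa}}{2K},$$
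and the remaining mass is spread uniformly. For the mean-field class, $\varphi=\kappa^{-1/2}+O(M^{-1/2})$ as $M\to\infty$, uniformly in $V$.

(c) For either of these classes, if $\kappa<1$ and $\lambda_t/U_t\le t^{-1+o(1)}$, then cumulative regret is at most $t^{o(1)}$ almost surely.

**Optimality.** Part (b) shows that the square-root dependence on $1/\kappa$ in Theorem 3(b) cannot be improved. Part (a) shows that normalizing the utilities places the algorithm exactly at the transition. On the full simplex the neighbor condition is automatic, so the theorem covers every objective with a unique maximizer.

## 5 Related work

**Reward-weighted retraining.** Štrupl et al. (2022) proved global convergence of reward-weighted regression. Brun and Sun (2026) gave explicit iteration bounds, and Wang et al. (2026) obtained tight rates when each fit takes finitely many gradient steps. Ferbach et al. (2024) proved concentration under retraining on curated samples. These results concern population updates from the latest policy and have no overlap penalty. The bounds of Oliveira et al. (2026) concern approximation of a fixed target.

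**Negative feedback without importance weights.** The closest analysis we know is that of Arnal et al. (2025), who subtract a baseline from the reward in a tabular log-likelihood objective. For a fixed behavior policy, they find a thresholded limit and a phase transition in the baseline. Iterating their update concentrates on one reward level, whereas our non-degenerate limits persist under unlimited retraining. Le Roux et al. (2025) also treat rewarded and unrewarded samples asymmetrically, but keep truncated importance ratios for the latter.

**Urns and learning in games.** With no penalty, a fixed utility and an unconstrained model, the algorithm is a randomly reinforced urn, in which the best action is known to dominate (Beggs, 2005). Frequency-dependent urns were studied by Benaïm et al. (2004) and Laruelle and Pagès (2019). Our drawing rule is instead defined by a constrained fit, and moving thresholds rescore the entire history.

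**Techniques.** Our proofs adapt the Lyapunov method of stochastic approximation (Benaïm, 1999) and use the CVaR formula of Rockafellar and Uryasev (2000). The averaging step that excludes boundary limits resembles Proposition 1 of Brun and Sun (2026). We read repulsion from past samples as a conditional gradient method, following Bach et al. (2012). Proposition 1 embeds a fictitious-play cycle (Shapley, 1964) and uses an argument of Monderer et al. (1997).

## 6 Worked examples

These examples are consequences of the theorems. We report no experiments.

**A normalized prior.** Use PI with a fixed threshold, $\beta=1$, the full simplex and a probability distribution $p_0$. Then $\zeta=\sum_xa(x)<1$, and the importance-weighted target is $p^*=a/\zeta$. Theorem 1 gives
$$q^*=\zeta p^*+(1-\zeta)\mu.$$
Dropping the weights therefore dilutes the target with uniform noise, and more so when improvements are rare.

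**The 99th percentile.** Take the mean-field model on five-letter words, with $p_0\equiv1$, $\beta=1$ and PI. Hold the threshold at the 99th percentile, the final level used by Oliveira et al. Here $G<1.06$ and, since noisy observations have no ties, $U_t/n_t\to0.01$. Under Assumption 1, Theorem 3(b) shows that no word receives more than 10.3% of the evaluations in the long run, however good it is.

**A rescaled loss.** Keep the mean-field model, $p_0\equiv1$ and PI, with an objective as in Theorem 4. Let $\tau_t$ be the $\lceil n_t/\log(n_t+1)\rceil$-th largest observation and $\lambda_t=\log^2n_t$. With $\beta_t=1$, the frequencies become uniform. With $\beta_t=U_t/(2n_t)$, cumulative regret is at most $t^{o(1)}$.

## 7 Conclusion

Without importance weights, the balanced loss has a different long-run target: a Euclidean projection for fixed utilities, and a trade-off governed by $\kappa$ for annealed thresholds. Choosing $\beta_t=\kappa U_t/n_t$ makes this trade-off an explicit parameter that does not depend on the units of the utility.

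The results describe how evaluations are allocated. They do not imply poor simple regret, and avoiding repeated evaluations may help on short runs. Only Theorem 3 gives a finite-horizon bound or allows inexact training. Mean-field models on objectives with spurious local optima, and the transient regime $n_t\ll K$, remain to be characterized.

## A Definitions and auxiliary results

We realize the observations as an independent array, so that the $j$-th evaluation at $x$ returns $y_{x,j}$. For $t\ge1$, set $m_t=\sum_{k<t}q_k$ and $\bar q_t=m_t/t$. Then
$$\bar q_{t+1}-\bar q_t=\frac{q_t-\bar q_t}{t+1}.\tag{2}$$
Under Assumption 1 every $q_t$ has full support, because $S_t>0$ and $L_t(r^\circ)<\infty$. Asymptotic statements below hold almost surely, with constants that may depend on the sample path.

**Lemma 1.** For every $x$, $N_t(x)=Bm_t(x)+O\big((1+m_t(x))^{2/3}\big)$. In particular, $\pi_t-\bar q_t\to0$, and $1+N_t(x)$ and $1+m_t(x)$ agree up to constant factors.

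*Proof.* The martingale differences $N_{t+1}(x)-N_t(x)-Bq_t(x)$ have conditional variance at most $Bq_t(x)$. Divide them by the predictable, non-decreasing weights $(1+m_{t+1}(x))^{2/3}$. The conditional variances then sum to at most $B\int_0^\infty(1+v)^{-4/3}dv$, so the resulting martingale converges. Summation by parts gives the claim. ∎

**Lemma 2.** Under Assumption 1, if the segment from $q_t$ to $r$ lies in $\mathcal Q$, then
$$\sum_xS_t(x)\frac{r(x)}{q_t(x)}\le U_t+\beta_t\langle N_t,r-q_t\rangle.$$
Equality holds if the segment extends beyond $q_t$ within $\mathcal Q$.

*Proof.* The derivative of $L_t(q_t+\theta(r-q_t))$ at $\theta=0$ is non-negative, and it is zero in the second case. ∎

**Lemma 3.** Use PI or EI, with $\tau_t\to\infty$ and $\lambda_t\ge c\log^2n_t$. Let $a_t(x)=p_0(x)\mathbb E[u_t(y)\mid x]$, where $y$ is a fresh observation and $\tau_t$ is held fixed. For all large $t$ and all $x$,
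$$\tfrac12\big(N_t(x)a_t(x)+\lambda_t/K\big)\le S_t(x)\le2\big(N_t(x)a_t(x)+\lambda_t/K\big).$$
Moreover $a_t(x)\to0$, and $a_t(x)/a_t(x')\to0$ whenever $f(x)<f(x')$.

*Proof.* Fix $x$. Let $F(v)=\mathbb P(y\ge v\mid x)$ and $C_j(v)=\#\{i\le j:y_{x,i}\ge v\}$. For a binomial variable $X$ with mean $b$, Markov's inequality applied to $e^{\pm X}$ bounds both $\mathbb P(X\ge2b+h)$ and $\mathbb P(X\le b/2-h)$ by $e^{-h}$.

Take $h=4\log n$, and a union bound over $j\le n$ and over the values $v\in[-\infty,\infty]$ with $nF(v)\in\{0,\dots,n\}$. By Borel–Cantelli and monotonicity in $v$, for all large $n$, all $j\le n$ and all $v$,
$$\tfrac12jF(v)-5\log n\le C_j(v)\le2jF(v)+5\log n.$$
This covers PI. For EI, integrate over $v\ge\tau_t\ge0$. With $v_n=|f(x)|+3\sigma\sqrt{\log n}$, Gaussian tail bounds give $C_n(v_n)=0$ eventually and $n\int_{v_n}^\infty F\to0$. The additive error is therefore $O(\log^{3/2}n)$. In both cases the error at $n=n_t$ is $o(\lambda_t)$, which proves the inequalities.

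Finally, $a_t(x)\to0$ by dominated convergence. The ratio claim holds because $u_t$ vanishes below $\tau_t$ and the ratio of the two Gaussian densities tends to zero at $+\infty$. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 1

**The potential.** In case (a), put $J(p)=\langle a,p\rangle$ and $a_p=a$. In case (b), let $\tau(p)$ be the unique solution of $\sum_xp(x)\mathbb P(y\ge\tau\mid x)=\varepsilon$. It is continuous in $p$. Put $a_p(x)=\mathbb E[(y-\tau(p))_+\mid x]$ and
$$J(p)=\min_\tau\Big\{\varepsilon\tau+\sum_xp(x)\mathbb E[(y-\tau)_+\mid x]\Big\}.$$
Differentiation shows that the minimum is attained at $\tau(p)$, so $J(p)=\varepsilon\,\mathrm{CVaR}_\varepsilon(p)$.

In both cases $a_p$ is continuous and positive on the simplex, and
$$\langle a_r,r-p\rangle\le J(r)-J(p)\le\langle a_p,r-p\rangle.$$
Hence $\Phi(p)=J(p)-\frac\beta2\|p\|^2$ is strictly concave, with continuous gradient $g(p)=a_p-\beta p$. Its maximizer over $\mathcal Q$ is $q^*$.

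**Step 1: reduction to a pathwise inequality.** In case (b), the Glivenko–Cantelli theorem for each row of the array gives $\sum_x\pi_t(x)\mathbb P(y\ge\tau_t\mid x)\to\varepsilon$. Thus $\tau_t$ is bounded and $\tau_t-\tau(\bar q_t)\to0$.

In both cases the strong law gives $U_t=O(t)$. Lemma 2 with $r=r^\circ$ yields
$$q_t(x)\ge\frac{r^\circ(x)\lambda_t/K}{U_t+\beta n_t},$$
which is not summable. So $m_t(x)\to\infty$ and $N_t(x)\sim Bm_t(x)$ for every $x$.

Define $\hat a_t$ by $S_t(x)=n_t\bar q_t(x)\hat a_t(x)+\lambda_t/K$. The strong law gives $\hat a_t-a_{\bar q_t}\to0$. For EI it holds uniformly over bounded thresholds, since the utility is 1-Lipschitz in $\tau$. Dividing Lemma 2 by $n_t$, and discarding the pseudo-observations on the left, gives uniformly in $r\in\mathcal Q$
$$\sum_xr(x)\hat a_t(x)\frac{\bar q_t(x)}{q_t(x)}\le\langle\hat a_t,\bar q_t\rangle+\beta\langle\bar q_t,r-q_t\rangle+o(1).\tag{3}$$

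**Step 2: ascent.** Take $r=\bar q_t\in\mathcal Q$ in (3), and use $p^2/q=(p-q)^2/q+2p-q$. Since $q_t\le1$ and $\hat a_t$ is eventually bounded below by some $c_1>0$,
$$c_1\|q_t-\bar q_t\|^2\le\langle g(\bar q_t),q_t-\bar q_t\rangle+o(1).\tag{4}$$
By (2),
$$\Phi(\bar q_{t+1})-\Phi(\bar q_t)\ge\frac{c_1\|q_t-\bar q_t\|^2-o(1)}{t+1}.\tag{5}$$

**Step 3: convergence of $\bar q_t$.** Let $Z$ be the set of $z\in\mathcal Q$ that maximize $\Phi$ over $\{r\in\mathcal Q:\operatorname{supp}r\subseteq\operatorname{supp}z\}$. By strict concavity, $Z$ has at most one point for each support, so it is finite.

Suppose that $q_t$ and $\bar q_t$ tend to the same $z$ along a subsequence. Then (3) gives $\langle g(z),r-z\rangle\le0$ for all $r\in\mathcal Q$ supported in $\operatorname{supp}z$, so $z\in Z$. By compactness and (5), for each $\eta>0$ there is therefore $c_\eta>0$ such that, for large $t$,
$$\operatorname{dist}(\bar q_t,Z)\ge\eta\quad\Longrightarrow\quad\Phi(\bar q_{t+1})-\Phi(\bar q_t)\ge c_\eta/t.\tag{6}$$

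The sequence $\Phi(\bar q_t)$ converges. Otherwise, choose a closed interval of positive length, disjoint from $\Phi(Z)$, strictly between its lower and upper limits. The increments tend to zero, and by (6) they are eventually positive throughout this interval. The sequence thus cannot cross it downwards infinitely often, a contradiction.

If $\operatorname{dist}(\bar q_t,Z)\ge2\eta$, then by (2) the distance stays at least $\eta$ until time $(1+\eta/2)t$. During that period $\Phi$ gains at least $c_\eta\log(1+\eta/2)-o(1)$. This can happen only finitely often, so $\operatorname{dist}(\bar q_t,Z)\to0$. Since $Z$ is finite and the steps vanish, $\bar q_t$ converges to some $z\in Z$.

**Step 4: identification of the limit.** Write $\mathsf A_T[h]=(\log T)^{-1}\sum_{t=1}^Th_t/t$. Summing (2) gives $\mathsf A_T[q]\to z$. For every $x$, including those with $z(x)=0$, we have $m_t(x)\to\infty$, and so
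$$\sum_{t\le T}\frac{q_t(x)}{t\bar q_t(x)}=\sum_{t\le T}\frac{m_{t+1}(x)-m_t(x)}{m_t(x)}\sim\log m_{T+1}(x)\le\log(T+1).$$
Since $v^{-1}\ge2-v$ for $v>0$, it follows that $\liminf_T\mathsf A_T[\bar q(x)/q(x)]\ge1$. Applying $\mathsf A_T$ to (3) now gives, for every $r\in\mathcal Q$,
$$\langle a_z,r\rangle\le\langle a_z,z\rangle+\beta\langle z,r-z\rangle.$$
That is, $\langle g(z),r-z\rangle\le0$ on all of $\mathcal Q$, so $z=q^*$. The right side of (4) is then at most $o(1)$, so $q_t\to q^*$. Lemma 1 gives $\pi_t\to q^*$. ∎

### B.2 Proof of Theorem 2

The projection equals $\delta_1$ exactly when $\Delta\ge\beta$, so the first case follows from Theorem 1. Assume $\Delta\ge\beta$. Equality in Lemma 2 with $r=\delta_x$ gives
$$q_t(x)=\frac{S_t(x)/n_t}{\beta\pi_t(x)+\nu_t},\qquad\nu_t=\frac{U_t}{n_t}-\beta\langle\pi_t,q_t\rangle\to a(1)-\beta>0.\tag{7}$$
For $x\ne1$, put $\alpha_x=a(x)/(a(1)-\beta)$. Then
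$$m_{t+1}(x)-m_t(x)=(\alpha_x+o(1))\frac{m_t(x)}t+O(\lambda_t/t),$$
and the last term is non-negative. Discarding it shows that $m_t(x)\ge t^{\alpha_x-o(1)}$. Hence $\lambda_t=o(m_t(x))$, so $q_t(x)\sim\alpha_x\bar q_t(x)$ and $m_t(x)=t^{\alpha_x+o(1)}$. Lemma 1 gives the third case.

Now let $\Delta=\beta$, so that $\alpha_2=1$, and put $d_t=\bar q_t(2)$. Then $d_t\to0$, $d_t=t^{-o(1)}$ and $q_t(2)\sim d_t$. For $x\notin\{1,2\}$, both $q_t(x)$ and $\bar q_t(x)$ decay polynomially and are thus $o(d_t)$. Consequently $q_t(1)$ and $\bar q_t(1)$ both equal $1-d_t+o(d_t)$.

Every $m_t(x)$ grows polynomially. Also, a centered sum of $N$ i.i.d. variables of finite variance is almost surely $O(N^{2/3})$. With Lemma 1, these facts give polynomially small relative errors:
$$\pi_t(x)=\bar q_t(x)(1+o(d_t)),\qquad S_t(x)/n_t=a(x)\bar q_t(x)(1+o(d_t)).$$
Equation (7) at $x=1$ gives $\nu_t=a(2)+\beta d_t+o(d_t)$. At $x=2$ it then gives
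$$q_t(2)/d_t=1-\frac{2\beta}{a(2)}d_t+o(d_t).$$
By (2), $1/d_{t+1}-1/d_t=(2\beta/a(2)+o(1))/t$. Thus $d_t\sim a(2)/(2\beta\log t)$, and $R_t\sim n_td_t$. ∎

### B.3 Proof of Proposition 1

Let $r_0=(4,2,1)/7$, $r_1=(2,1,4)/7$ and $r_2=(1,4,2)/7$, with indices modulo 3. An evaluation at $x$ adds $c_i(x)=-\frac13\log r_i(x)+r_i(x)$ to the loss of $r_i$. The regularizer is the same for all three, so the algorithm selects an index minimizing $\langle N_t,c_i\rangle$.

The value $c^\circ=\langle r_j,c_j\rangle$ does not depend on $j$. Direct calculation gives $\langle r_j,c_{j+1}\rangle=c^\circ-b$ and $\langle r_j,c_{j+2}\rangle=c^\circ+d$, where
$$0<b=\frac{3-4\log2}{21}<d=\frac{5\log2-3}{21}.$$
In each round, $\min_i\langle N_t,c_i\rangle$ increases by at most the loss of the selected model, whose conditional mean is $Bc^\circ$. By the martingale strong law, $\limsup_t\min_i\langle\pi_t,c_i\rangle\le c^\circ$.

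Suppose $\pi_t\to\pi$. By Lemma 1 and linear independence of the $r_j$, the selection frequencies converge to weights $w_j$ with $\pi=\sum_jw_jr_j$. Every $i$ with $w_i>0$ minimizes $v_i=\langle\pi,c_i\rangle-c^\circ=dw_{i+1}-bw_{i-1}$. Hence
$$0\ge\min_iv_i=\sum_iw_iv_i=(d-b)(w_0w_1+w_1w_2+w_2w_0).$$
So $w_j=1$ for some $j$. But then $v_{j+1}=-b<0=v_j$, a contradiction. ∎

### B.4 Proofs of Theorem 3 and Corollary 1

We first show that
$$\beta_t\langle N_t,(I-P)q_t\rangle\le D_t.\tag{8}$$
In case (a), take $P$ with all entries $1/K$. Then (8) follows from $L_t(q_t)\ge\beta_t\langle N_t,q_t\rangle$ and $L_t(\mu)=U_t\log K+\beta_t\langle N_t,\mu\rangle$.

In case (b), applying all the maps $(1-\theta)I+\theta P_j$ in turn, $K$ times over, sends any distribution to one of full support when $0<\theta<1$. Letting $\theta\to0$ shows that

$$\text{distributions of full support are dense in }\mathcal Q.\tag{9}$$

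In particular $L_t(q_t)<\infty$. Compare $q_t$ with $(1-\theta)q_t+\theta P_jq_t$, which is entrywise at least $(1-\theta)q_t$. This gives
$$\theta\beta_t\langle N_t,(I-P_j)q_t\rangle\le-U_t\log(1-\theta)+e_t\le\frac{\theta U_t}{1-\theta}+e_t.$$
Divide by $\theta$, take the infimum over $\theta\in(0,1)$, and average over $j$ to obtain (8).

Let $E_t=\langle N_t,(I-P)N_t\rangle$ and $X_t=N_{t+1}-N_t$. Since $0\preceq I-P\preceq I$ and $\|X_t\|\le B$, inequality (8) gives
$$E_{t+1}-E_t\le2BD_t/\beta_t+B^2+2\langle(I-P)N_t,X_t-Bq_t\rangle.$$
The last term is a martingale difference bounded by $4Bn_t$. Its sum up to $T$ has mean zero, and is almost surely $o(n_T^2)$ by the martingale strong law. By Cauchy–Schwarz,
$$(\pi_T(x)-1/K)^2=\langle\delta_x-\mu,\pi_T-\mu\rangle^2\le GE_T/n_T^2.$$
Both claims follow by summing over $t$, using $E_0\le n_0^2$ and $2B\sum_{t<T}n_t\le n_T^2$.

For Corollary 1, bound $u_t$ by the utility at a fixed threshold, apply the strong law, and let that threshold grow. This gives $U_t/n_t\to0$, so Theorem 3(a) applies with $D_t=o(n_t)$. ∎

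**The mean-field constant.** Here the $P_j$ are commuting orthogonal projections. For $A\subseteq\{1,\dots,M\}$, the component $\prod_{j\in A}(I-P_j)\prod_{j\notin A}P_j\,\delta_x$ has squared norm $(1-1/V)^{|A|}V^{-(M-|A|)}$, and $I-P$ multiplies it by $|A|/M$. With $Y\sim\mathrm{Bin}(M,1-1/V)$, this gives
$$G=\mathbb E\Big[\frac MY;\,Y\ge1\Big]\le\mathbb E\frac{2M}{Y+1}\le\frac{2V}{V-1}\le4.$$
For $M=5$ and $V=26$, the first expression equals $1.050\ldots$

### B.5 Proof of Theorem 4

For $\kappa=\infty$, apply Theorem 3(b) with $e_t=0$. From now on assume $\kappa<\infty$, so that $\kappa_t$ is bounded.

**Step 1: three estimates.** Let $z_t$ maximize $s_t$, so $s_t(z_t)\ge1/K$. Comparing (1) at $q_t$ and $r^\circ$ bounds $-s_t(z_t)\log q_t(z_t)$ uniformly in $t$. Thus, for some $c_0>0$,
$$q_t(z_t)\ge c_0.\tag{10}$$
Lemma 2 with $r=P_jq_t$, averaged over $j$, gives $\sum_xs_t(x)(Pq_t)(x)/q_t(x)\le1+\kappa_t$. By (10), for some $c_1>0$ and every neighbor $x'$ of $z_t$,
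$$q_t(x')\ge c_1s_t(x').\tag{11}$$

Next fix $\eta>0$, and suppose $f(x)<f(x')$ and $s_t(x)\ge\eta$. For large $t$, Lemma 3 and $\lambda_t/U_t\to0$ give $a_t(x)/U_t\ge\eta/(3n_t)$. Since eventually $a_t(x')\le\lambda_t/K$, the same lemma gives
$$s_t(x')\ge\frac{(N_t(x')+1)a_t(x')}{2U_t}\ge\frac\eta6\,\frac{a_t(x')}{a_t(x)}\,\frac{N_t(x')+1}{n_t}.$$
By Lemmas 1 and 3, there is therefore a sequence $\Lambda_t\to\infty$, depending on $\eta$, such that for large $t$,
$$f(x)<f(x'),\quad s_t(x)\ge\eta\quad\Longrightarrow\quad s_t(x')\ge\Lambda_t\frac{1+m_t(x')}t.\tag{12}$$

**Step 2: $s_t\to\delta_{x^*}$.** Let $v$ be the largest value of $f$ for which $A=\{f\ge v\}$ satisfies $\limsup_t\bar q_t(A)>0$. Choose $0<b<\min\{c_0,\limsup_t\bar q_t(A)\}$.

If $\bar q_t(A)\ge b$, then some $x'\in A$ has $m_t(x')/t\ge b/K$. As $s_t(x')\le1$, (12) shows that for each $\eta>0$ and all large $t$,
$$\bar q_t(A)\ge b\quad\Longrightarrow\quad s_t(x)<\eta\ \text{ for all }x\notin A.\tag{13}$$
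With $\eta=1/K$, the conclusion forces $z_t\in A$. Then $q_t(A)\ge c_0>b$, and $\bar q_{t+1}(A)\ge b$ by (2). By induction from a sufficiently late time, $\bar q_t(A)\ge b$ and $z_t\in A$ for all large $t$. Thus $s_t(A)\to1$ by (13).

Suppose $v<f(x^*)$. By maximality of $v$, $\bar q_t(\{f>v\})\to0$. By (10), the times with $f(z_t)>v$ have density zero. So $f(z_t)=v$ on a set of times of density one, and hence of logarithmic density one. At each such time $z_t$ has a better neighbor $x'$. For large $t$, (11) and (12) with $\eta=1/K$ give
$$\frac{q_t(x')}{1+m_t(x')}\ge\frac{c_1\Lambda_t}t.$$
Consequently,
$$\frac1{\log T}\sum_{t\le T}\sum_x\frac{q_t(x)}{1+m_t(x)}\to\infty.$$
However, $w\le2\log(1+w)$ on $[0,1]$, so by telescoping the double sum is at most $2K\log(T+2)$. This contradiction shows that $A=\{x^*\}$. Hence $s_t\to\delta_{x^*}$, and $q_t(x^*)\ge c_0$ eventually.

**Step 3: convergence of the frequencies.** Let $\ell(q)=-\log q(x^*)$. Let $\mathcal C$ be the closed convex hull of $\{(q,\ell(q)):q\in\mathcal Q,\ q(x^*)>0\}$, and define
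$$H(p,l)=l+\frac\kappa2\|p\|^2.$$
By Jensen's inequality, $l\ge-\log p(x^*)\ge0$ on $\mathcal C$. So $H$ has compact sublevel sets on $\mathcal C$. It has a unique minimizer $(p^\dagger,l^\dagger)$: for $\kappa>0$ by strict convexity in $p$, and for $\kappa=0$ because $l=0$ forces $p=\delta_{x^*}$. Write $H^\dagger$ for the minimum.

For $r\in\mathcal Q$ of full support, compare (1) at $q_t$ and $r$. Discard the non-negative terms $-s_t(x)\log q_t(x)$ with $x\ne x^*$. Step 2 and Lemma 1 give
$$\ell(q_t)+\kappa\langle\bar q_t,q_t\rangle\le\ell(r)+\kappa\langle\bar q_t,r\rangle+o(1).$$
The right side is affine in $(r,\ell(r))$ with bounded coefficients. By (9), convex combinations of such pairs approximate every point of $\mathcal C$. The inequality therefore also holds with $(p^\dagger,l^\dagger)$ in place of $(r,\ell(r))$.

Let $\bar\ell_t=t^{-1}\sum_{k<t}\ell(q_k)$. Then $(\bar q_t,\bar\ell_t)\in\mathcal C$, so $h_t=H(\bar q_t,\bar\ell_t)-H^\dagger\ge0$. By (2), the preceding inequality, and convexity of $H$,
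$$\begin{aligned}
(t+1)(h_{t+1}-h_t)&=\ell(q_t)-\bar\ell_t+\kappa\langle\bar q_t,q_t-\bar q_t\rangle+o(1)\\
&\le l^\dagger-\bar\ell_t+\kappa\langle\bar q_t,p^\dagger-\bar q_t\rangle+o(1)\\
&\le-h_t+o(1).
\end{aligned}$$
Thus $(t+1)h_{t+1}\le th_t+o(1)$, and $h_t\to0$. It follows that $\bar q_t$ and $\pi_t$ converge to $p^\dagger$, which depends only on $\mathcal Q$, $x^*$ and $\kappa$.

**Step 4: parts (a) and (b).** On $\mathcal C$ we have $H(p,l)\ge\psi(p(x^*))$, where $\psi(w)=-\log w+\kappa w^2/2$. If $\kappa\le1$, then $\psi$ is strictly decreasing on $(0,1]$, and $H(\delta_{x^*},0)=\psi(1)$. So $\varphi=1$.

If $\kappa>1$, irreducibility provides $j$ with $\rho=1-P_j(x^*,x^*)>0$. For $r=(1-\theta)\delta_{x^*}+\theta P_j\delta_{x^*}$ and small $\theta>0$,
$$H(r,\ell(r))=\kappa/2+(1-\kappa)\rho\theta+O(\theta^2)<\kappa/2.$$
Every point $(\delta_{x^*},l)\in\mathcal C$ has $H\ge\kappa/2$, so $\varphi<1$. This proves (a).

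On the full simplex, for a given $\varphi$ the best choice is $l=-\log\varphi$, with the remaining mass spread uniformly. Minimizing
$$-\log\varphi+\frac\kappa2\Big(\varphi^2+\frac{(1-\varphi)^2}{K-1}\Big)$$
gives $\varphi(K\varphi-1)=(K-1)/\kappa$, which is the stated formula.

For the mean-field class, let $r$ give each letter of $x^*$ probability $\kappa^{-1/(2M)}$, and treat the other letters equally. Then
$$H^\dagger\le H(r,\ell(r))=\frac{\log\kappa}2+\frac12\Big(1+\frac{(\kappa^{1/(2M)}-1)^2}{V-1}\Big)^M=\psi(\kappa^{-1/2})+O(1/M).$$
The function $\psi$ is minimized at $\kappa^{-1/2}$ and satisfies $\psi''\ge\kappa$. Since $\psi(\varphi)\le H^\dagger$, we get $|\varphi-\kappa^{-1/2}|=O(M^{-1/2})$. This proves (b).

**Step 5: part (c).** The simplex is the mean-field class with $M=1$, so we treat both together. Let $r$ be $q_t$ conditioned on having letter $w$ at position $j$. The segment from $r$ to $q_t$ lies in $\mathcal Q$ and extends beyond $q_t$. Equality in Lemma 2 gives
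$$\frac{s_t(\{x:x_j=w\})}{q_t(\{x:x_j=w\})}=1+\kappa_t\langle\pi_t,r-q_t\rangle\ge1-\kappa_t.$$
A union bound over positions yields, for large $t$,
$$1-q_t(x^*)\le\frac{M(1-s_t(x^*))}{1-\kappa_t}.$$
Since $\pi_t(x^*)\to1$, Lemma 3 eventually gives $U_t\ge n_ta_t(x^*)/4$, and hence
$$1-s_t(x^*)\le8\sum_{x\ne x^*}\pi_t(x)\frac{a_t(x)}{a_t(x^*)}+\frac{2\lambda_t}{U_t}.$$
Put $W_t=1+\sum_{x\ne x^*}m_t(x)$. By Lemmas 1 and 3,
$$W_{t+1}-W_t\le o(1)\,W_t/t+t^{-1+o(1)}.$$
Fix $\eta\in(0,1)$. For large $t$ the right side is at most $\eta W_t/(4t)+t^{\eta-1}$, while $(t+1)^\eta-t^\eta\ge\eta t^{\eta-1}/2$. By induction, $W_t=O(t^\eta)$. Cumulative regret is $O(W_t)$ by Lemma 1, and $\eta$ was arbitrary. ∎
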